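# Why K-Deep Simplex: A Classification of Stable Local Sparse Coders

Claude

*Autonomous unpublished manuscript*

**Abstract.** K-Deep Simplex (KDS) writes a point as a convex combination of atoms by minimizing a weighted $\ell_1$ norm, and its solutions are supported on Delaunay simplices. We prove a converse. Consider any rule that represents the interior points of the convex hull of a dictionary in $\mathbb R^d$ exactly, as convex combinations of atoms. Assume that deleting unused atoms preserves a code, that limits of codes are codes, that an atom is coded by itself, and that uniqueness and $(d+1)$-sparsity of the codes survive the addition of almost every new atom. No objective function is assumed. For $d\ge3$, we show that there is one strictly convex function $\varphi$ such that the rule is weighted $\ell_1$ minimization with the Bregman weights of $\varphi$, on every dictionary where its codes are unique and sparse. If the rule also commutes with translations, the weights are squared Mahalanobis distances. Both statements fail in the plane. For every $d\ge2$, such a rule that commutes with isometries is KDS on those dictionaries.

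## 1 Introduction

Consider atoms $a_1,\dots,a_m\in\mathbb R^d$ and a point $y$ inside their convex hull. When $m>d+1$, the point has many representations $y=\sum_jx_ja_j$ with $x$ in the probability simplex. Local coding methods choose among them with a penalty that favors nearby atoms, and many such penalties have been proposed [2, 3, 4]. Tasissa, Tankala, Murphy and Ba [1] use

$$\min_{x\in\Delta^m}\ \sum_j x_j\|y-a_j\|^2\quad\text{subject to}\quad y=\sum_jx_ja_j. \tag{1}$$

For atoms in general position, they prove that the solution is unique and supported on the Delaunay simplex containing $y$. They also bound its sensitivity to noise in terms of the shape of that simplex.

This leaves open whether (1) is one good choice among many. Another power of the distance, a nonconvex penalty, or a procedure with no objective at all might give the same guarantees on better shaped simplices. In this paper, we classify the procedures that give such guarantees.

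### 1.1 Contributions

We isolate four properties of (1): consistency, stability, locality and generic sparse recovery. A coding rule that has them is called *admissible* (Definition 2). All our results concern exact reconstruction of interior points. They identify a rule on every dictionary where its codes are unique and $(d+1)$-sparse.

Our main result, Theorem 1, states that for $d\ge3$ every admissible rule minimizes $\sum_jx_j\varphi(a_j)$ for a strictly convex $\varphi$ that depends on neither the dictionary nor $y$. Every strictly convex $\varphi$ occurs. Thus the existence of an objective, and its linearity in $x$, follow from the four properties.

Theorem 2 adds symmetry. For $d\ge3$, an admissible rule that commutes with translations is (1) after a fixed linear change of coordinates. For $d\ge2$, one that commutes with isometries is (1) itself. In particular, no continuous penalty built from weights and distances gives an admissible rule with other simplices (Corollary 1).

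The restriction to $d\ge3$ is necessary in the first two statements (Proposition 3).

### 1.2 Notation

Throughout, $d\ge2$ and $\Delta^m$ is the probability simplex. A *dictionary* $A=\{a_1,\dots,a_m\}$ is a set of distinct points that affinely spans $\mathbb R^d$. We also regard it as a $d\times m$ matrix. The interior of its convex hull is $A^\circ$.

A *simplex* is a set of $d+1$ affinely independent points, and a *facet* is a set of $d$ such points. The *sides* of a facet $F$ are the two open half-spaces bounded by $\operatorname{aff}F$. We drop braces in $\sigma\cup p$ and $\sigma\setminus p$. For a simplex $\sigma$ and a function $\varphi$, we write $\ell_\sigma$ for the affine function equal to $\varphi$ on $\sigma$.

## 2 Proposed Framework: Admissible Coders

For $y\in A^\circ$, let $P(A,y)=\{x\in\Delta^m:Ax=y\}$.

**Definition 1.** A *coder* assigns to each dictionary $A$ and each $y\in A^\circ$ a nonempty set of codes $C(A,y)\subseteq P(A,y)$, independently of the order of the atoms. A dictionary is *well-posed* if, for every $y\in A^\circ$, the set $C(A,y)$ is a single vector with at most $d+1$ nonzero entries.

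Every simplex is well-posed.

**Definition 2.** A coder is *admissible* if it has the following properties.

- **(C1) Consistency.** If $x\in C(A,y)$, the dictionary $A'\subseteq A$ contains the support of $x$, and $y\in(A')^\circ$, then $x\in C(A',y)$.
- **(C2) Stability.** Let $A_n\to A$ be dictionaries of the same size, and let $y_n\to y\in A^\circ$. If $x_n\in C(A_n,y_n)$ and $x_n\to x$, then $x\in C(A,y)$.
- **(C3) Locality.** If $y\in A^\circ$ is an atom, its only code puts all weight on that atom.
- **(C4) Generic sparse recovery.** If $A$ is well-posed, so is $A\cup p$ for almost every $p\in\mathbb R^d$.

For a strictly convex $\varphi:\mathbb R^d\to\mathbb R$, consider the program

$$\min_{x\in P(A,y)}\ \sum_jx_j\,\varphi(a_j). \tag{2}$$

**Definition 3.** A coder is *represented by* $\varphi$ if, for all $A$ and $y\in A^\circ$, the set $C(A,y)$ contains every vertex of the solution set of (2).

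On a well-posed dictionary, this means that the code is the unique solution of (2).

### 2.1 Interpretations

**Regularizers.** A *regularizer* is a continuous real function $R(A,x)$ that depends only on the atoms used by $x$ and on their weights. It may depend on $y=Ax$, and it need not be convex or differentiable. Its coder is the set of its minimizers on $P(A,y)$.

**Proposition 1.** *The coder of a regularizer satisfies (C1) and (C2).*

*Proof.* Deleting atoms shrinks the feasible set without changing $R$, which gives (C1). For (C2), it suffices that every vector of $P(A,y)$ is a limit of vectors of $P(A_n,y_n)$. This holds for strictly positive vectors, because $A$ with a row of ones appended has full row rank. Such vectors are dense in $P(A,y)$, because $y\in A^\circ$. ∎

**Weighted $\ell_1$ minimization.** Let $g$ be a subgradient of $\varphi$ at $y$. On $P(A,y)$, the objective of (2) differs by a constant from the weighted $\ell_1$ norm with Bregman weights $\varphi(a_j)-\varphi(y)-\langle g,a_j-y\rangle$. The choice $\varphi=\|\cdot\|^2$ gives (1).

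**Proposition 2.** *For every strictly convex $\varphi$, the solution sets of (2) form an admissible coder.*

*Proof.* Proposition 1 gives (C1) and (C2), and Jensen's inequality gives (C3).

A *contact set* is a set $\{a\in A:\varphi(a)=\ell(a)\}$ with $\ell$ affine and $\ell\le\varphi$ on $A$. By tilting $\ell$, each contact set can be enlarged to a spanning one. By duality, each solution set of (2) consists of the feasible vectors supported on one contact set, and every feasible vector supported on a contact set is optimal. Hence $A$ is well-posed exactly when all its contact sets are affinely independent.

Suppose that $A$ is well-posed and $A\cup p$ is not. A spanning dependent contact set of $A\cup p$ must then be $\sigma\cup p$ for a simplex $\sigma\subseteq A$. So $p$ lies on the boundary of one of finitely many convex sets $\{\varphi<\ell_\sigma\}$. This proves (C4). ∎

**Triangulation rules.** On a well-posed dictionary, the supports of (2) form the regular triangulation with heights $\varphi(a_j)$. Theorem 1 therefore says that for $d\ge3$ an admissible rule produces only regular triangulations, all from one height function.

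## 3 Related Works

### 3.1 Locality constrained coding

The link between (1) and Delaunay triangulations goes back to the lifting map and to Rajan [5]. It is developed for sparse coding in [1] and extended to the least squares relaxation in [6]. The triangulations defined by (2) are studied in [7]. These works start from a penalty and derive its properties. The reverse direction follows the example of Csiszár's axiomatic treatment of linear inverse problems [8], whose axioms and conclusions are different.

### 3.2 Characterizations of Delaunay triangulations

The closest earlier work is by Lambert [9]. He shows that systematic local flip rules in the plane are generalized Delaunay rules, and singles out the Delaunay rule by invariance under rigid motions. The planar case of Theorem 2(b) is a version of his result under different hypotheses. Attaching a generalized circumscribed ball to a rule is also his idea. We are not aware of a corresponding classification for $d\ge3$, where the answer turns out to be more rigid.

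For one finite configuration, compatible triangulations of all subsets lead to lifting triangulations of oriented matroids [10]. These need not be regular, so Theorem 1 has to use the freedom to move atoms.

### 3.3 Lifting theorems

Desargues-type arguments in dimension at least three are classical. They embed abstract Möbius geometries in projective space [11, 12] and lift simple cell complexes to convex polyhedra [13]. Lemma 12 is an argument of this kind. In our setting the spheres and their incidence properties are not given, and Sections 4.1 and 4.2 derive them from the coder.

## 4 Theoretical analysis

Fix an admissible coder. We first give each simplex a circumscribed ball. We then show that these balls meet along hyperplanes, as Euclidean balls do. Finally, we assemble the equations of the hyperplanes into $\varphi$.

### 4.1 The balls of a coder

Call a dictionary *generic* if every $d+1$ of its atoms form a simplex and every subset of at least $d+1$ atoms is well-posed. Generic dictionaries are dense: when atoms are chosen one at a time, each has to avoid finitely many null sets, by (C4).

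Let $A$ be well-posed and let $\sigma\subseteq A$ be a simplex. By (C2), the code is continuous in $y$. The set of $y\in\sigma^\circ$ whose code is supported on $\sigma$ is therefore closed in $\sigma^\circ$. It is also open, since nearby codes are positive on the $d+1$ vertices and can use no other atom. So this set is empty or equals $\sigma^\circ$. In the second case we say that $A$ *uses* $\sigma$.

**Lemma 1.** *A well-posed dictionary $Z$ with $d+2$ atoms has a unit affine dependency $z$ such that every code minimizes $\langle z,x\rangle$ on $P(Z,y)$. The vector $z$ varies continuously among well-posed dictionaries, and $Z$ uses $Z\setminus p$ exactly when $z_p>0$.*

*Proof.* The set $P(Z,y)$ is a nondegenerate segment parallel to the affine dependency. Its inner points have $d+2$ positive entries, so the code is an endpoint. The endpoints vary continuously, so by (C2) the choice between them is locally constant among well-posed $Z$ and $y\in Z^\circ$. Since $Z^\circ$ is connected, this defines $z$.

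The set $Z\setminus p$ is a simplex exactly when $z_p\ne0$. For $y$ in its interior, the endpoint with $x_p=0$ minimizes $\langle z,x\rangle$ exactly when $z_p>0$. ∎

**Definition 4.** Let $\sigma$ be a simplex. A point $p\notin\sigma$ lies in the *exterior* $E(\sigma)$ if every well-posed $\sigma'\cup p'$ with $(\sigma',p')$ close enough to $(\sigma,p)$ uses $\sigma'$. It lies in the *ball* $B(\sigma)$ if no such dictionary uses $\sigma'$. The remaining points, including the vertices, form the *sphere* $S(\sigma)$.

We record three facts.

- **(F1)** The conditions $p\in B(\sigma)$ and $p\in E(\sigma)$ are exclusive and open in $(\sigma,p)$. By Lemma 1, one of them holds whenever $\sigma\cup p$ is well-posed. By (C4), $B(\sigma)\cup E(\sigma)$ is dense.
- **(F2)** If $a,b$ lie on the same side of a facet $F$, then $a\in B(F\cup b)$ exactly when $b\in E(F\cup a)$. If they lie on opposite sides, then $a\in B(F\cup b)$ exactly when $b\in B(F\cup a)$, and likewise for $E$. Indeed, $z_az_b$ is negative in the first case and positive in the second. In both cases, $a\in S(F\cup b)$ exactly when $b\in S(F\cup a)$.
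- **(F3)** By (C3), $\sigma^\circ\subseteq B(\sigma)$.

For $a,b$ on one side of a given facet $F$, write $a\prec b$ if $a\in B(F\cup b)$.

**Lemma 2.** *Let $a,b,c$ lie on one side of $F$. If $F\cup\{a,b,c\}$ is generic, it uses $F\cup u$ for some $u\in\{a,b,c\}$, and $u$ precedes the other two points. Whether or not it is generic, $a\prec b\prec c\prec a$ is impossible.*

*Proof.* Take $y$ on that side, close to the barycenter of $F$. Every feasible vector puts a small positive total weight on $\{a,b,c\}$ and is positive on all of $F$. So the code uses exactly one point $u$ of the three, and the dictionary uses $F\cup u$. By (C1), the other two points lie in $E(F\cup u)$, and (F2) gives the first claim. A cycle would survive perturbation to a generic dictionary, which gives the second. ∎

**Lemma 3.** *If $p\notin E(\sigma)$, then $(\sigma\cup p)^\circ\subseteq B(\sigma)$.*

*Proof.* We first show that, for generic $\sigma\cup\{p,q\}$,

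$$p\in B(\sigma)\ \text{ and }\ q\in(\sigma\cup p)^\circ\quad\Longrightarrow\quad q\in B(\sigma). \tag{3}$$

Represent $q$ by $\sigma\cup p$ with the largest possible weight on $p$. Then the weight vanishes at some vertex $b$ whose barycentric coordinate at $p$ is positive. With $F=\sigma\setminus b$, we get $q\in(F\cup p)^\circ$, so $q\prec p\prec b$. Lemma 2 and genericity give $q\prec b$, which is (3).

For the general case put $U=(\sigma\cup p)^\circ$. By (F3) we may assume $p\notin\operatorname{conv}\sigma$. No vertex $v$ of $\sigma$ lies in $U$. Otherwise $v$ would be interior to the simplex $(\sigma\setminus v)\cup p$, and (F3) and (F2) would give $p\in E(\sigma)$.

Let $q\in U$. Since $p\notin E(\sigma)$, there are generic triples $(\sigma_n,p_n,q_n)\to(\sigma,p,q)$ with $p_n\in B(\sigma_n)$. By (3), $q\notin E(\sigma)$. So $U$ misses $E(\sigma)$, and $B(\sigma)$ is dense in $U$ by (F1).

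Given $q\in U$, we can now choose $p'\in B(\sigma)\cap U$ with $q\in(\sigma\cup p')^\circ$. Applying (3) to the generic triples near $(\sigma,p',q)$ shows that $q\in B(\sigma)$. ∎

Let $b$ be the barycenter of $\sigma$ and let $p\in S(\sigma)$. By Lemma 3, the point $b+t(p-b)$ lies in $B(\sigma)$ for $0\le t<1$ and in $E(\sigma)$ for $t>1$. Hence

$$S(\sigma)=\partial B(\sigma)=\partial E(\sigma),\qquad B(\sigma)=\operatorname{int}\overline{B(\sigma)}. \tag{4}$$

In particular, two balls that agree on a dense open set are equal.

**Lemma 4.** *On each side of a facet $F$, the relation "$a\preceq b$ unless $b\prec a$" is a total preorder. Consequently, if $b\in S(F\cup a)$ lies on the side of $a$, then $B(F\cup a)$ and $B(F\cup b)$ agree on that side.*

*Proof.* Totality follows from (F1) and (F2). Suppose that $a\preceq b\preceq c$ and $c\prec a$. By (4), we can move $a$ slightly into $B(F\cup b)$ and $c$ slightly into $E(F\cup b)$, keeping $c\prec a$. This creates a cycle, contrary to Lemma 2. ∎

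**Lemma 5.** *Every point of $\operatorname{conv}\sigma$ other than a vertex lies in $B(\sigma)$.*

*Proof.* Suppose that such a point $w$ is not in $B(\sigma)$. Then $w\in S(\sigma)$. With $b$ the barycenter, $v=2w-b$ lies in $E(\sigma)$ and $w\in(\sigma\cup v)^\circ$. Let $f$ be a vertex with the largest barycentric coordinate at $w$. Then $f,w,v$ lie on one side of $\sigma\setminus f$.

By (4), there are generic dictionaries $\sigma_n\cup\{w_n,v_n\}\to\sigma\cup\{w,v\}$ with $w_n,v_n\in E(\sigma_n)$. By Lemma 2, they use $\sigma_n$. Take $y_n\in\sigma_n^\circ$ tending to $w$. By (C2), the atom $w$ of the limit dictionary has a code supported on $\sigma$. This contradicts (C3). ∎

### 4.2 Intersections of spheres

Lemma 4 compares two balls on a half-space only. The next lemma removes that restriction.

**Lemma 6.** *If $\tau\subseteq S(\sigma)$ is a simplex, then $B(\tau)=B(\sigma)$.*

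*Proof.* Write $\sigma=F\cup a$, with barycentric coordinates $\beta$. Let

$$W=\{\beta_a<0\ \text{ and }\ \beta_f>0\text{ for all }f\in F\}.$$

Call a point of $W\cap S(\sigma)$ a *partner* of $a$.

*A partner exists.* By Lemma 5, $W$ meets $B(\sigma)$ near the barycenter of $F$. For $f\in F$, the point $q=2f-a$ lies in $\overline W$. Since $f$ is the midpoint of $a$ and $q$, Lemma 5 gives $f\in B((\sigma\setminus f)\cup q)$, and (F2) gives $q\in E(\sigma)$. The connected set $W$ thus meets both $B(\sigma)$ and $E(\sigma)$, so it meets $S(\sigma)$.

*A partner $c$ satisfies $B(F\cup c)=B(F\cup a)$.* Let $\beta'$ be the barycentric coordinates of $F\cup c$. For each $f\in F$, both $\beta_f(c)$ and $\beta'_f(a)$ are positive. By Lemma 4, the ball of $(F\setminus f)\cup\{a,c\}$ agrees with $B(F\cup a)$ on $\{\beta_f>0\}$ and with $B(F\cup c)$ on $\{\beta'_f>0\}$.

Let $q$ lie on the side of $c$. If some $\beta'_f(q)$ is positive, then

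$$\beta_f(q)=\beta'_f(q)+\beta'_c(q)\beta_f(c)>0,$$

so the two balls agree at $q$. If all $\beta'_f(q)$ are negative, then $c\in(F\cup q)^\circ$. Since $c$ lies in neither ball, Lemma 3 places $q$ in both exteriors. The side of $a$ is symmetric. So the balls agree on a dense open set and are equal.

*One exchange.* Let $p\in S(\sigma)$ lie on the side of $a$, and let $c'$ be a partner of $p$ for the simplex $F\cup p$. By (F2), $a\in S(F\cup p)=S(F\cup c')$, and so $c'\in S(F\cup a)=S(F\cup c)$. Apply Lemma 4 to the pairs $a,p$ and $c,c'$. It shows that $B(F\cup a)$ and $B(F\cup p)$ agree on both sides of $F$, so they are equal. If $p\in S(\sigma)$ lies on the other side, replace $a$ by $c$ first.

Finally, $\tau$ is reached from $\sigma$ by successive exchanges of one vertex for a point of $\tau$. ∎

We now speak of a ball $B$, with sphere $S$ and exterior $E$, without naming a simplex. Every simplex lies on exactly one sphere. A sphere through a facet meets both of its sides, since partners exist.

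**Lemma 7.** *Every ball is convex, and the open segment between two points of its sphere lies in the ball.*

*Proof.* Two points of $S$ extend to a simplex in $S$, so the second claim follows from Lemmas 5 and 6. A point of $E$ between two points of $\overline B$ would lie between two points of $S$. Hence $\overline B$ is convex, and so is its interior $B$. ∎

A *chord* is a segment with both ends on $S$. The recession cone $D$ of $B$ is closed and contains no line, because $S$ contains no segment. The directions $v$ with $\pm v\notin D$ therefore form a nonempty open set. Any line in such a direction that meets $B$ cuts a chord.

**Lemma 8.** *(a) Let distinct spheres $S,S'$ contain a facet $F$, and put $H=\operatorname{aff}F$. Then $\overline{B'}\subseteq B$ on one side of $H$, and $\overline B\subseteq B'$ on the other. Moreover, $B\cap H=B'\cap H$ and $S\cap S'=S\cap H=S'\cap H$.*

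*(b) If two spheres contain an affinely independent set $G$, then the spheres agree on $\operatorname{aff}G$, and so do their balls.*

*Proof.* (a) Choose $a\in S$ and $a'\in S'$ on one side, and $c\in S$ and $c'\in S'$ on the other. By Lemma 6, $a'\notin S$, so by symmetry we may assume $a'\prec a$. Then $a\in E'=E(F\cup c')$. By (F2), $c'\in E(F\cup a)=E(F\cup c)$, that is, $c\prec c'$. Lemma 4 gives both inclusions.

Taking limits from the two sides gives $B\cap H\subseteq\overline{B'}$ and $B'\cap H\subseteq\overline B$. Both balls are open and convex and meet $H$. So their sections by $H$ coincide, as do the boundaries of those sections.

(b) Extend $G$ to a simplex in each sphere. Pass from one simplex to the other by exchanging one vertex outside $G$ at a time, and apply (a) whenever the sphere changes. ∎

**Lemma 9.** *Two spheres with two common points contain a common facet.*

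*Proof.* Otherwise $M=\operatorname{aff}(S\cap S')$ has dimension between $1$ and $d-2$. Let $G\subseteq S\cap S'$ be an affine basis of $M$. For a unit vector $n$ normal to $M$, put $M_n=M+\{tn:t>0\}$.

The flat $M$ meets both balls and both exteriors. So $M_n$ contains points $u\in S$ and $u'\in S'$, and $u\notin S'$. Extend $G$ to a facet $F$ orthogonal to $n$. By Lemma 8(b), the spheres and balls of $F\cup u$ and $F\cup u'$ agree on $M+\mathbb Rn$ with $S,B$ and $S',B'$ respectively.

By Lemma 8(a), $M_n$ meets exactly one of the open sets $B\cap E'$ and $B'\cap E$, and $M_{-n}$ meets the other. This splits the unit normals of $M$ into two disjoint nonempty open sets. But they form a sphere of dimension at least one, which is connected. ∎

### 4.3 Recovering the weights

We first reduce the classification to a statement about balls.

**Lemma 10.** *A strictly convex $\varphi$ represents the coder exactly when $B(\sigma)=\{\varphi<\ell_\sigma\}$ for every simplex $\sigma$. Such a $\varphi$ is unique up to a positive factor and an affine summand.*

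*Proof.* If $\varphi$ represents the coder, the two open convex sets agree at every $p$ for which $\sigma\cup p$ is well-posed. By (C4), they are equal.

Conversely, assume the formula for the balls. Given $(A,y)$, take generic $A_n\to A$, and take $y_n\to y$ off the hyperplanes spanned by $A_n$. The code of $y_n$ is supported on a simplex $\sigma_n$. By (C1), all other atoms lie in $E(\sigma_n)=\{\varphi>\ell_{\sigma_n}\}$. As in the empty sphere argument of [1], the code therefore solves (2). By (C2) and Proposition 1, $C(A,y)$ contains a solution of (2).

Now let $x$ be a vertex of the solution set. Its support is affinely independent, and by duality some affine $\ell\le\varphi$ on $A$ equals $\varphi$ on that support. Strict convexity lets us move the other atoms arbitrarily little into $\{\varphi>\ell\}$. Then $x$ is the only solution of (2), so it is a code. By (C2), $x\in C(A,y)$.

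For uniqueness, let $\varphi$ and $\psi$ have the same balls. One ball $B$ is bounded: take $\{\varphi<\ell_0+1\}$ for a supporting affine function $\ell_0$ of $\varphi$. Normalize so that both functions vanish on $S$ and have the same positive value at some $q\in E$.

Given $u\ne q$, choose $o\in B$ off the line $uq$, and an affine $\ell$ with $\ell(o)=0$, $\ell(q)=\varphi(q)$ and $\ell(u)=\varphi(u)$. The set $S\cap\{\ell=0\}$ contains a facet $F$, and $\varphi=\psi=\ell$ on the simplex $F\cup q$. Since $\varphi(u)=\ell(u)$, we have $u\in S(F\cup q)$. Hence $\psi(u)=\ell(u)=\varphi(u)$. ∎

**Lemma 11.** *The set of simplices with bounded ball is open and nonempty.*

*Proof.* If $\sigma_n\to\sigma$, then by (F1) a limit of unit recession directions of $B(\sigma_n)$ is a recession direction of $B(\sigma)$. This proves openness.

The recession cone of a ball is closed and contains no line, so some hyperplane $H$ cuts the ball in a nonempty bounded set. Choose a facet $F\subseteq S\cap H$. By Lemma 8, all balls whose spheres contain $F$ have this same section. None has a recession direction parallel to $H$. By convexity, none has recession directions toward both sides.

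Suppose that all these balls are unbounded. They are the balls $B_a=B(F\cup a)$, with $a$ ranging over either side of $F$. By the first paragraph and connectedness, they all recede toward the same side $H^+$.

Fix $a_1\in H^+$. The unit recession directions of $B_{a_1}$ form a compact set transverse to $H$. Take $a\in H^+$ very close to the barycenter of $F$. Then $a\prec a_1$, so a unit recession direction $v$ of $B_a$ belongs to this compact set. Hence $a=u+tv$ with $t>0$ and $u\in H$ close to the barycenter. Since $u\in B_a$, we get $a\in B_a$, a contradiction. ∎

For the rest of this subsection let $d\ge3$. Fix a bounded ball $B_0$ and take a point $o\in B_0$ as the origin. Let $(S_i)_{i\in I}$ be the family of all spheres that share with $S_0$ a chord through $o$. It includes $S_0$, and each $B_i$ contains $o$.

By Lemmas 8 and 9, each $S_i$ contains the section of $S_0$ by a hyperplane through $o$. Two such hyperplanes share a line, because $d\ge3$. So any two members $S_i\ne S_j$ share a chord through $o$, and they meet along a hyperplane $H_{ij}\ni o$.

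Let $\Lambda_{ij}$ be the open ray of linear functions that vanish on $H_{ij}$ and are positive on the side where $B_i$ is the larger ball. Then $\Lambda_{ji}=-\Lambda_{ij}$. For $h\in\Lambda_{ij}$ and $u\in S_j$, Lemma 8 gives

$$u\in B_i,\ S_i,\ E_i\quad\text{according as}\quad h(u)>0,\ h(u)=0,\ h(u)<0. \tag{5}$$

**Lemma 12.** *There are linear functions $(\ell_i)_{i\in I}$ with $\ell_i-\ell_j\in\Lambda_{ij}$ for all $i\ne j$.*

*Proof.* *Three spheres.* Let $i,r,j$ be distinct, and pick elements $h_{ir},h_{rj},h_{ij}$ of the corresponding rays. If $H_{ir}=H_{rj}$, then $H_{ij}$ is the same hyperplane, by Lemma 8. We claim that if $H_{ir}\ne H_{rj}$ and $B_r$ is bounded, then

$$h_{ij}=\alpha h_{ir}+\gamma h_{rj}\quad\text{with }\alpha,\gamma>0. \tag{6}$$

The subspace $M=H_{ir}\cap H_{rj}$ has dimension $d-2\ge1$ and contains $o\in B_r$. So $S_r\cap M$ spans $M$. This set lies in $S_i\cap S_j$, so $M\subseteq H_{ij}$ and a linear relation (6) holds.

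For the signs, choose $u\in S_r$ with $h_{rj}(u)=0<h_{ir}(u)$. Then $u\in S_j\cap B_i$, so $\alpha>0$ by (5). Next choose $u\in S_r$ with $h_{ir}(u)=0<h_{rj}(u)$. Then $u\in S_i\cap E_j$, so $\gamma>0$.

*Matching.* For $i\ne0$, let $L_i$ be the line spanned by $\Lambda_{i0}$. Say that $v_i\in\Lambda_{i0}$ and $v_j\in\Lambda_{j0}$ *match* if $v_i-v_j\in\Lambda_{ij}$. The previous step with $r=0$ shows that $\Lambda_{ij}\subseteq L_i+L_j$. If $L_i\ne L_j$, it also shows that every $v_j$ is matched by some $v_i$.

We claim the following for nonzero indices $i\ne j$ and $r$.

$(\ast)$ *If $B_r$ is bounded, $L_r\not\subseteq L_i+L_j$, and $v_i,v_j$ both match $v_r$, then $v_i$ matches $v_j$.*

If $H_{ir}=H_{rj}$, then $v_i-v_r$ is a multiple of $h_{ij}$ and lies in $L_i+L_j$, which is excluded. So (6) gives

$$h_{ij}=\alpha(v_i-v_r)+\gamma(v_r-v_j),\qquad\alpha,\gamma>0.$$

Since $h_{ij}\in L_i+L_j$, the coefficient of $v_r$ vanishes. Thus $\alpha=\gamma$, which proves $(\ast)$.

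*Construction.* Choose three hyperplanes through $o$ with independent normals. In each, take a facet $F\subseteq S_0$. Take $a\in S_0$ off that hyperplane and move it slightly off $S_0$. By Lemmas 8 and 11, the spheres $S(F\cup a)$ are members of the family with bounded balls. Call them $S_1,S_2,S_3$. The lines $L_1,L_2,L_3$ are independent.

Choose $\ell_1\in\Lambda_{10}$, and choose $\ell_2,\ell_3$ matching it. By $(\ast)$, they match each other.

For any other $i\ne0$, there is $r\in\{1,2,3\}$ with $L_r\not\subseteq L_i+L_s$ for both $s\in\{1,2,3\}\setminus r$. Indeed, if $L_i$ lies in the span of two of the three lines, take the third, and otherwise take any. Choose $\ell_i$ matching $\ell_r$. By $(\ast)$, it matches all of $\ell_1,\ell_2,\ell_3$.

For distinct nonzero $i,j$, one of $L_1,L_2,L_3$ is not contained in $L_i+L_j$. So $\ell_i$ matches $\ell_j$, again by $(\ast)$. Set $\ell_0=0$. ∎

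**Theorem 1.** *Let $d\ge3$. Every admissible coder is represented by a strictly convex function $\varphi:\mathbb R^d\to\mathbb R$, unique up to a positive factor and an affine summand. In particular, on every well-posed dictionary the code is the unique solution of (2). Conversely, every strictly convex $\varphi$ represents an admissible coder.*

*Proof.* By Proposition 2 and Lemma 10, it remains to construct a strictly convex $\varphi$ with the right balls.

*Step 1: every facet $F$ with $o\notin\operatorname{aff}F$ lies on some $S_i$.* Cut $S_0$ by the hyperplane through $o$ parallel to $F$. The section lies on one side of $F$, and it is connected because $d\ge3$. For $w$ in the section, let $w^*$ be the other end of the chord through $w$ and $o$.

The sets $\{w\prec w^*\}$ and $\{w^*\prec w\}$ are open, disjoint and interchanged by $w\mapsto w^*$. They cannot cover a connected set. So for some $w$, the sphere $S(F\cup w)$ contains $w^*$ and belongs to the family.

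*Step 2: definition of $\varphi$.* By Step 1, each $q\ne o$ lies on some $S_j$. Set $\varphi(q)=\ell_j(q)$. By (5) and Lemma 12, this does not depend on $j$, and $\varphi<\ell_i$ on $B_i\setminus o$ for every $i$.

Two points of a line missing $o$ lie on a common $S_i$, by Step 1. The open segment between them lies in $B_i$. Hence $\varphi$ is strictly convex on every line missing $o$.

Near any $q\ne o$, the function is thus separately convex in suitable coordinates, and therefore continuous. It is bounded on the shell $2\le\|q\|\le3$. Convexity then bounds its slopes in the unit ball, uniformly over lines missing $o$. So $\varphi$ is Lipschitz near $o$ and extends to a continuous convex function on $\mathbb R^d$.

*Step 3: $\varphi$ is affine on every sphere $S$.* Let $\Pi$ be a two-dimensional plane that misses $o$ and is spanned by three points of $S$. Since $d\ge3$, these points extend to a facet whose hyperplane misses $o$. By Step 1 and Lemma 8(b), $S\cap\Pi=S_i\cap\Pi$ for some $i$. So $\varphi$ is affine on $S\cap\Pi$.

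For $u\in B$ and a chord direction $v$, let $g(u,v)$ be the value at $u$ of the linear interpolant of $\varphi$ between the ends of that chord. This is continuous in $u$. For independent chord directions $v,v'$, we have just shown that $g(u,v)=g(u,v')$ whenever $u+\operatorname{span}(v,v')$ misses $o$. Such $u$ are dense, so $g$ does not depend on $v$.

The continuous function $g$ is affine along an open set of directions. Its distributional Hessian therefore vanishes, and $g$ is the restriction to $B$ of an affine function $\ell$. Every point of $S$ is the end of a chord, so $\varphi=\ell$ on $S$.

*Step 4: the balls.* By convexity, $\varphi\le\ell$ on $B$. The inequality is strict inside chords whose lines miss $o$. A nonconstant convex function has no maximum on an open convex set, so $\varphi<\ell$ throughout $B$.

A segment from $B$ to a point of $E$ crosses $S$, so convexity gives $\varphi>\ell$ on $E$. Thus $B(\sigma)=\{\varphi<\ell_\sigma\}$ for every $\sigma$. Any two points lie on a sphere, so Lemma 7 shows that $\varphi$ is strictly convex. ∎

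### 4.4 Coders with symmetry

A coder *commutes* with an affine bijection $T$ if $C(TA,Ty)=C(A,y)$ for all $A$ and $y$. In that case $B(T\sigma)=TB(\sigma)$.

**Theorem 2.** *Consider an admissible coder in $\mathbb R^d$.*

*(a) If $d\ge3$ and it commutes with translations, it is represented by a positive definite quadratic form. On well-posed dictionaries it minimizes $\sum_jx_j(y-a_j)^\top Q(y-a_j)$ for one fixed positive definite $Q$.*

*(b) If $d\ge2$ and it commutes with all isometries, including reflections, it is represented by $\|\cdot\|^2$. On well-posed dictionaries it solves the KDS program (1).*

*Proof.* (a) Let $\varphi$ represent the coder. So does each translate of $\varphi$. By Lemma 10, $\varphi(\cdot+v)-c(v)\varphi$ is affine for a unique $c(v)>0$. The function $c$ is multiplicative, and taking a fixed second difference shows that it is continuous. So $c(v)=e^{\langle\xi,v\rangle}$ for some $\xi$.

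The distribution $e^{-\langle\xi,\cdot\rangle}\nabla^2\varphi$ is then translation invariant, so it is a constant matrix $Q$. Strict convexity makes $Q$ positive definite. Symmetry of third derivatives gives $\xi_kQ_{ij}=\xi_iQ_{kj}$. If $\xi\ne0$, every column of $Q$ is parallel to $\xi$, which is impossible. So $\varphi$ is quadratic.

(b) Let $w\ne w'$ lie on a sphere $S$, and let $\rho$ be the reflection that exchanges them. Suppose that $\rho S\ne S$. By Lemma 9, the two spheres meet along a hyperplane $H$ containing $w$ and $w'$. The reflection moves points parallel to $w-w'$, so it preserves each side of $H$.

On one side, $\overline{\rho B}\subseteq B$ by Lemma 8. Applying $\rho$ gives $\overline B\subseteq\rho B\subseteq B$ on that side. This is impossible, because $S$ meets that side. Hence $B$ is symmetric about the perpendicular bisector of every chord.

The recession cone of $B$ is invariant under the linear parts of these reflections. If it were nonzero, the centroid of its intersection with the unit ball would be a nonzero vector orthogonal to an open set of directions. So $B$ is bounded. Its centroid lies on every bisector and is therefore equidistant from all points of $S$. Every ball is Euclidean, and Lemma 10 applies with $\varphi=\|\cdot\|^2$. ∎

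Proposition 1 and Theorem 2(b) give the converse to the recovery theorem of [1].

**Corollary 1.** *Let $d\ge2$, and let $R$ be an isometry invariant regularizer whose coder satisfies (C3) and (C4). On every dictionary that is well-posed for $R$, the minimizer of $R$ is the unique solution of (1).*

**Remark.** The noise bound in [1] deteriorates on thin Delaunay simplices. By Corollary 1, no regularizer of this class avoids them.

## 5 Examples

### 5.1 The plane

**Proposition 3.** *In $\mathbb R^2$ there is an admissible coder that commutes with translations and is represented by no strictly convex function.*

*Proof.* Let $K$ be a smooth, strictly convex planar body other than an ellipse. A *copy* of $K$ is a translate of a positive dilate. It is *empty* if its interior contains no atom. We use two standard facts about convex distance functions [14, 15]. Three noncollinear points lie on the boundary of exactly one copy. The sets $\operatorname{conv}(A\cap\partial K')$, over the empty copies $K'$, form a polyhedral subdivision of $\operatorname{conv}A$.

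Let $C(A,y)$ consist of the feasible vectors supported on the boundary of an empty copy. This set is nonempty by the second fact. Property (C1) is immediate, and strict convexity gives (C3).

For (C2), pass to a subsequence of empty copies that converges to a copy, a point or a half-plane. In the first two cases the limit vector is a code. The third is impossible, because an empty closed half-plane cannot contain $y\in A^\circ$.

A dictionary is well-posed exactly when no empty copy has four atoms on its boundary. This is preserved by adding an atom off the finitely many boundaries through three old atoms, which gives (C4).

The balls of this coder are the interiors of the copies of $K$. If it were represented by some $\varphi$, the argument for Theorem 2(a) would apply and make $\varphi$ quadratic. Then $K$ would be an ellipse. ∎

### 5.2 Other local coders

**Distance penalties.** Let $r>0$, and let $\omega$ be continuous with $\omega(0)=0<\omega(t)$ for $t>0$. The regularizers $\sum_jx_j^r\,\omega(\|y-a_j\|)$ are modeled on the penalties of [2, 3, 4] and satisfy (C1)–(C3). Each either agrees with KDS on its well-posed dictionaries or violates (C4).

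**Dropping an axiom.** Sibson's natural neighbor coordinates [16] satisfy (C1)–(C3) but are not $(d+1)$-sparse. Maximizing the objective of (1) satisfies every axiom except (C3). Both rules commute with isometries, so neither (C3) nor (C4) can be omitted from Theorems 1 and 2.

## 6 Conclusion

For $d\ge3$, consistency, stability, locality and generic sparse recovery force an exact simplex coder to be a weighted $\ell_1$ program with Bregman weights, on all its well-posed dictionaries. Translation symmetry leaves only the choice of a Euclidean metric. Invariance under isometries leaves only KDS, also in the plane.

Two questions remain open. Our proof uses (C4) at every simplex, and we do not know whether it suffices that almost every dictionary is well-posed. We also do not treat coders that allow a reconstruction error, such as the relaxation studied in [6].
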